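# A sharp worst-case bound for the best transformation of the centering equation in self-dual linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Darvay and Takács derive search directions from the equation $\varphi(v^2)=\varphi(v)$, and they show that about $12\sqrt n\log(n/\epsilon)$ full-Newton steps suffice for $\varphi(t)=t^2$. We determine how many steps their algorithm needs when $\varphi$ and the update parameter are chosen optimally for each problem. Consider self-dual problems in standard form with $n$ variables, started at the all-one vector, and let $\ell=\log(n/\epsilon)\ge1$. Up to a relative error $O(n^{-1/5})$, the worst case equals $\ell\sqrt{n/8}-\ell^2/16$ if $\ell\le\sqrt{8n}$, and $n/2$ otherwise. The lower bound comes from one explicit problem and holds for all transformations, kernel functions and step lengths. The upper bound uses a neighbourhood that depends on the multiplicities of the products $x_is_i$. The function $\varphi$ it produces depends on the problem, so it proves sharpness and is not a practical method. Without self-duality the two bounds differ asymptotically by a factor of at most 2.

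**Keywords** Linear optimization · Interior-point algorithm · Algebraic equivalent transformation · Self-dual problem · Worst-case complexity

## 1 Introduction

Primal–dual interior-point methods (IPMs) reduce the duality gap of a linear optimization (LO) problem from $n$ to $\epsilon$ in $O(\sqrt n\log(n/\epsilon))$ iterations. For full steps along the classical direction, Roos et al. [17] proved the bound $\lceil\sqrt{2n}\log(n/\epsilon)\rceil$. The starting point is usually supplied by the self-dual embedding [17, 19].

Many other search directions have been studied. Peng et al. [16] and Bai et al. [2] obtained them from kernel functions. Darvay [3] transformed the centering equation before applying Newton's method, and this technique was developed further in [4, 11, 13]. Darvay and Takács [5] introduced the form $\varphi(v^2)=\varphi(v)$, where $v$ is the variance vector. For $\varphi(t)=t^2$ they proved the bound $\lceil12\sqrt n\log((n+4)/\epsilon)\rceil$. The bounds for feasible full-step methods of this kind differ only in their constants, so it is the constant that measures the value of a transformation.

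Lower bounds have also been investigated. Todd and Ye [18] proved a bound of order $n^{1/3}$ for a class of long-step methods. Deza et al. [6] obtained the order $\sqrt{n/\log^3n}$ for path-following methods. Allamigeon et al. [1] and Zong et al. [20] gave exponential bounds for problems with very large data. These results restrict the direction or the neighbourhood, and they do not identify a constant.

In this paper we find the exact leading term, for every accuracy $\epsilon\le n\exp(-1)$, of the number of iterations that the best $\varphi$ needs on the worst self-dual problem. We first construct a problem on which no transformation does better than an explicit product formula. The larger part of the paper proves that no self-dual problem is asymptotically harder. For this we replace the condition $v>e/\sqrt2$ of [5] by $v_i^2>1-2/n_i$, where $n_i$ counts the coordinates of $v$ that equal $v_i$. When a group of equal coordinates splits, the loss in $v_i^2$ is controlled by the increase of $1/n_i$, and these losses telescope.

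Three ideas are borrowed from other areas. Problems that reveal one coordinate per iteration are classical for first-order methods [15], where Drori [7] obtained exact constants. Successive refinement of groups of variables is used in colour refinement for LO [8]. Centering by a fixed-point equation built from a reflection and a square root appears, for example, in [9].

The paper is organized as follows. Sections 2 and 3 describe the problem and the search directions. Section 4 contains the lower bound. In Sect. 5 we construct directions that match it, and in Sect. 6 we realize them by a single function $\varphi$. Section 7 gives concluding remarks.

## 2 The linear optimization problem

We consider the pair

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. Products, quotients, roots, absolute values and inequalities of vectors are componentwise. We write $e$ for the all-one vector, $\|\cdot\|$ for the Euclidean norm, and $L=\ker A$.

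As in [5, Theorem 1], we assume throughout that the starting point $x^0=s^0=e$ is feasible. The vector $y$ is determined by $s$, so we omit it. A pair $(x,s)$ is strictly feasible if $x,s>0$, $x-e\in L$ and $s-e\in L^\perp$. By orthogonality, its duality gap satisfies

$$x^Ts=e^Tx+e^Ts-n.\tag1$$

For even $n$, let $J$ be the permutation that exchanges the two halves of a vector. We call the problem *self-dual* if $JL=L^\perp$. The standard form of the self-dual embedding has this property, because there $A=[-M\ \ I]$ with $M$ skew-symmetric.

## 3 Search directions

At a strictly feasible point, a search direction is the unique solution of

$$\Delta x\in L,\qquad\Delta s\in L^\perp,\qquad s\Delta x+x\Delta s=r.\tag2$$

For $\mu>0$ put $v=\sqrt{xs/\mu}$ and write $r=\mu vp_v$.

Let $0\le\kappa<1$. We call $\varphi\in C^1(\kappa^2,\infty)$ *admissible* if $2t\varphi'(t^2)-\varphi'(t)>0$ for $t>\kappa$. Newton's method for $\varphi(v^2)=\varphi(v)$ gives

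$$p_v=\frac{2\varphi(v)-2\varphi(v^2)}{2v\varphi'(v^2)-\varphi'(v)}.\tag3$$

The algorithm of [5] is recalled in Fig. 1.

```
Input: an admissible φ, 0 < θ < 1, ε > 0
x := e;  s := e;  μ := 1
while xᵀs > ε do
    μ := (1 − θ)μ
    compute (Δx, Δs) from (2) and (3)
    x := x + Δx;  s := s + Δs
end
```

**Fig. 1** Full-Newton step algorithm

A run is *well defined* if all iterates are strictly feasible and $v>\kappa e$ whenever (3) is evaluated. For a problem $\mathcal P$, let $K(\mathcal P,\epsilon)$ be the least number of iterations of a well-defined run, taken over all admissible $\varphi$ and all $\theta$.

We call a direction *componentwise* if $r_i=r_l$ whenever $x_is_i=x_ls_l$. This covers (3), the directions of [3, 4, 11], and all directions given by kernel functions.

The first lemma shows that, on a finite set of arguments, only a sign condition limits the values of (3).

**Lemma 1** *Let $t_1,\dots,t_k$ be distinct positive numbers, and let $p_i(1-t_i)>0$ for all $i$. Then there is an admissible $\varphi$, with $\kappa=0$, for which the right-hand side of (3) equals $p_i$ at $t_i$ for all $i$.*

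*Proof* Choose a positive continuous function $f$ on $(0,\infty)$ with $f(t_i)=2(1-t_i)/p_i$ whose mean value between consecutive points of $\{1,t_1,\dots,t_k\}$ is 1. Then $F(t)=\int_1^tf$ satisfies $F(t_i)=t_i-1$. Define

$$\varphi(t)=\sum_{j\ge1}F\big(t^{2^{-j}}\big).$$

The series vanishes at $t=1$, and the differentiated series converges locally uniformly. Hence $\varphi\in C^1(0,\infty)$, and $\varphi(t^2)-\varphi(t)=F(t)$. The denominator in (3) is therefore $f>0$, and the quotient $-2F/f$ equals $p_i$ at $t_i$. □

We will also use a scaled form of (2). Put $z=p_v/2$, $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. Then $d_x+d_s=2z$, and $d_x,d_s$ lie in the orthogonal complements $(v/x)L$ and $(v/s)L^\perp$. If $T$ is the orthogonal reflection in the first of these spaces, then $d_x=z+Tz$ and $d_s=z-Tz$. Thus the full step to $(x_+,s_+)$ is strictly feasible if and only if $v+z>|Tz|$, and

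$$\frac{x_+s_+}{\mu}=w(z):=(v+z)^2-(Tz)^2.\tag4$$

Our bounds are expressed through the function

$$\Lambda(N,\ell)=\begin{cases}\frac12\ell\sqrt N-\frac1{16}\ell^2,&0\le\ell\le4\sqrt N,\\ N,&\ell>4\sqrt N.\end{cases}$$

It is nondecreasing in both arguments, and $\Lambda(\gamma^2N,\gamma\ell)=\gamma^2\Lambda(N,\ell)$ for $\gamma>0$. For $0\le k<N$ we have

$$k\ge\Lambda(N,\ell)\iff4\big(\sqrt N-\sqrt{N-k}\big)\ge\ell.\tag5$$

## 4 A problem that is hard for every transformation

Let $n=2N$, $N\ge2$, and $\tau_j=\sqrt{N-j}$. Define the $N\times N$ matrix $G$ by

$$(GY)_1=-\frac{e^TY}{\sqrt N},\qquad(GY)_{j+1}=\frac{\tau_j}{\tau_{j-1}}\Big(Y_j-\frac1{N-j}\sum_{l>j}Y_l\Big),\quad1\le j<N.$$

Its rows are orthonormal; it is a Helmert matrix [12]. Let $\mathcal H_n$ be the problem with

$$A=[\,I-G\ \ \ -I-G\,],\qquad b=Ae,\qquad c=e.$$

Since $AA^T=4I$, the rank of $A$ is $N$. Write each $u\in\mathbb R^n$ as $u=(Y+Z,\,Y-Z)$ with $Y,Z\in\mathbb R^N$. Then

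$$L=\{u:Z=GY\},\qquad L^\perp=\{u:Z=-GY\},$$

so $\mathcal H_n$ is self-dual. Put $W_0=\operatorname{span}\{e\}$ and

$$W_k=\{u:\ Y_k=\dots=Y_N,\ \ Z_j=0\text{ for }j>k\},\qquad1\le k\le N.$$

The next lemma locates the iterates.

**Lemma 2** *Let $k<N$, and let $(x,s)$ be strictly feasible with $x,s\in W_k$. Then every componentwise direction satisfies $\Delta x,\Delta s\in W_{k+1}$.*

*Proof* Both $x$ and $s$ are constant on the index set $\{j,N+j:k<j\le N\}$. Hence so is $r$, and $r\in W_{k+1}$. The conditions defining $W_{k+1}$ involve only these indices, so multiplication by $x$ or $s$ maps $W_{k+1}$ into itself.

If $Y_{k+1}=\dots=Y_N$, then $(GY)_j=0$ for $j>k+1$. Therefore $L\cap W_{k+1}$ and $L^\perp\cap W_{k+1}$ both have dimension $k+1$, while $\dim W_{k+1}=2k+2$. The map $(\Delta x,\Delta s)\mapsto s\Delta x+x\Delta s$ sends the product of these two spaces into $W_{k+1}$. It is injective, because (2) has a unique solution. Hence it is onto, which proves the claim. □

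We now bound the duality gap on these subspaces.

**Lemma 3** *Let $k<N$, and let $(x,s)$ be strictly feasible with $x,s\in W_k$. Then*

$$x^Ts\ge n\prod_{j=0}^{k-1}\frac{\sqrt{N-j}-1}{\sqrt{N-j}+1}.\tag6$$

*Proof* Let $u=(Y+Z,Y-Z)$ be $x$ or $s$. Then $Z=\pm G(Y-e)$ and $|Z|<Y$. For $0\le j<N$, let $a_j>0$ be the mean of $Y_{j+1},\dots,Y_N$, and put

$$\rho_j=\frac{(G(Y-e))_{j+1}}{\tau_ja_j}.$$

Then $\rho_0=(1-a_0)/a_0$ and $\rho_k=0$. For $1\le j\le k$, the definition of $G$ gives

$$Y_j=a_j(1+\tau_{j-1}\rho_j),\qquad a_{j-1}=a_j+\frac{Y_j-a_j}{\tau_{j-1}^2}=a_j\Big(1+\frac{\rho_j}{\tau_{j-1}}\Big).$$

From $|Z_j|<Y_j$ we obtain

$$\rho_{j-1}<\frac{Y_j}{\tau_{j-1}a_{j-1}}=\frac{\rho_j+1/\tau_{j-1}}{1+\rho_j/\tau_{j-1}}.$$

The last denominator is positive and $\tau_{j-1}>1$, so the right-hand side increases with $\rho_j$. The addition formula for $\tanh$ and downward induction give

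$$\rho_0\le\tanh\Theta_k,\qquad\Theta_k=\sum_{j<k}\operatorname{artanh}\frac1{\tau_j}.$$

Consequently $2a_0-1=(1-\rho_0)/(1+\rho_0)\ge\exp(-2\Theta_k)$. Since $e^Tu=na_0$, equation (1) yields $x^Ts\ge n\exp(-2\Theta_k)$, which is (6). □

**Theorem 1** *Starting from $(e,e)$, apply to $\mathcal H_n$ any $k$ strictly feasible steps along componentwise directions, with arbitrary primal and dual step lengths. If the final gap is at most $\epsilon<n$, then*

$$k\ge\Lambda\big(N-1,\log(n/\epsilon)\big).$$

*Proof* We may assume $k<N-1$. The spaces $W_j$ are nested, so Lemmas 2 and 3 give $\log(n/\epsilon)\le2\Theta_k$. For $i\ge2$,

$$\operatorname{artanh}\frac1{\sqrt i}=\operatorname{arsinh}\frac1{\sqrt{i-1}}\le\frac1{\sqrt{i-1}}\le2\big(\sqrt{i-1}-\sqrt{i-2}\big).$$

Hence $2\Theta_k\le4(\sqrt{N-1}-\sqrt{N-1-k})$, and (5) applies. □

## 5 Analysis of the best componentwise steps

In this section the problem is arbitrary. We set $\nu=2$ if it is self-dual and $\nu=1$ otherwise, and we put $N=n/\nu$. In the self-dual case we consider only points with $s=Jx$.

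Fix a strictly feasible point and $\mu>0$. The level sets of $v$ are called *classes*. Let $V$ be the space of vectors that are constant on each class. The componentwise directions are those with $z\in V$. The orthogonal projection $E$ onto $V$ averages over each class.

Two indices $i,l$ of a class belong to the same *subclass* if $|(Tz)_i|=|(Tz)_l|$ for all $z\in V$. Let $n_i$ and $n_i^+$ be the sizes of the class and the subclass of $i$.

**Lemma 4** *The level sets of $w(z)$ are exactly the subclasses for all $z$ in a dense subset of $V$. Moreover, $n_i^+\ge\nu$, and in the self-dual case full componentwise steps preserve $s=Jx$.*

*Proof* The function $w_i(z)-w_l(z)$ is a polynomial on $V$. If $i,l$ are in different classes, it is nonzero at $z=0$. Otherwise it equals $(Tz)_l^2-(Tz)_i^2$. Thus it vanishes identically precisely when $i,l$ are in one subclass. This gives the first claim.

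In the self-dual case $xs$ is invariant under $J$, and so is $r$. Hence $(J\Delta s,J\Delta x)$ also solves (2), and $\Delta s=J\Delta x$. It follows that $d_s=Jd_x$ and $JTz=-Tz$. Every subclass is therefore invariant under $J$ and has at least two elements. □

We define

$$\omega_i=\sqrt{1-\nu/n_i},\qquad\omega_i^+=\sqrt{1-\nu/n_i^+}\le\omega_i.$$

The following lemma constructs a direction that compensates for the class averages of $|Tz|$. Only the deviation from these averages remains as an error.

**Lemma 5** *Let $0<\beta\le1$, and let $t\in V$ satisfy $0<t\le v$. There is $z\in V$ such that, with $q=E|Tz|$ and $\xi=|Tz|-q$,*

$$v+z=(1-\beta)t+\sqrt{\beta^2t^2+q^2},\tag7$$

$$\xi_i^2\le\|v-t\|^2\Big(\frac1{n_i^+}-\frac1{n_i}\Big)\quad\text{for all }i,\tag8$$

$$e^Tw(z)\le\|t\|^2+\Big(\frac1\beta-1\Big)\|v-t\|^2.\tag9$$

*Proof* Put $g=v-(1-\beta)t\ge\beta v>0$. For $0<\eta<1$ the map

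$$z\mapsto\sqrt{\beta^2t^2+\eta^2(E|Tz|)^2}-g$$

is a contraction of $V$. At its fixed point, put $h=z+g-\beta t=z+v-t\ge0$. Expanding the squared norm and using $g-\beta t=v-t$, we get

$$\|z\|^2=\eta^2\|q\|^2+\|v-t\|^2-2g^Th.\tag{10}$$

Since $\|q\|\le\|z\|$, it follows that $2g^Th\le\|v-t\|^2$. Thus the fixed points stay bounded as $\eta\to1$. Any limit point $z$ satisfies (7), and (10) with $\eta=1$. Because $\|z\|^2=\|Tz\|^2=\|q\|^2+\|\xi\|^2$, we obtain

$$\|\xi\|^2+2g^Th=\|v-t\|^2.\tag{11}$$

Let $C$ and $C^+$ be the class and the subclass of $i$, with indicator vectors $e_C$ and $e_{C^+}$. The vector $\xi$ has mean zero on $C$ and is constant on $C^+$. Hence

$$\xi_i=\xi^T\big(e_{C^+}/n_i^+-e_C/n_i\big).$$

The vector in parentheses has squared norm $1/n_i^+-1/n_i$. The Cauchy–Schwarz inequality and (11) give (8).

Finally,

$$e^Tw(z)=\|v\|^2+2v^Tz=\|t\|^2-\|v-t\|^2+2v^Th,$$

and $2v^Th\le\|v-t\|^2/\beta$ by (11). This proves (9). □

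From now on let $N>32$, and put

$$\beta=N^{-1/5}<\tfrac12,\qquad M_j=(1+\beta)N-j,\qquad\lambda_j=\Big(1+\frac{1-2\beta}{\sqrt{M_j}}\Big)^{-1}.$$

We say that $(x,s,\mu)$ satisfies condition $(I_j)$ if

$$\text{there are at least }j+1\text{ classes},\qquad v>\omega,\qquad\|v\|^2\le\nu M_j.$$

The next lemma shows that this condition can be maintained.

**Lemma 6** *Suppose that $(I_j)$ holds. Then one of the following is true.*

*(a) A strictly feasible full componentwise step can make the gap arbitrarily small.*

*(b) There is a strictly feasible full componentwise step such that $(x_+,s_+,\lambda_j^2\mu)$ satisfies $(I_{j+1})$.*

*Proof* Suppose first that the subclasses coincide with the classes. Apply Lemma 5 with 1 in place of $\beta$ and with $t$ a small multiple of $v$. Then $\xi=0$, so (7) gives $v+z>|Tz|$ and $w(z)=t^2$. Hence (a) holds.

Now suppose that there are at least $j+2$ subclasses. We first find $u\in V$ with

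$$\omega<u\le v,\qquad\|u\|^2\le\nu(M_j-1/\beta),\qquad\|v-u\|\le\beta\sqrt\nu.\tag{12}$$

Let $D=\|v\|^2-\nu(M_j-1/\beta)$, so that $D\le\nu/\beta$. If $D\le0$, take $u=v$. Otherwise put $X=\|v\|^2-\|\omega\|^2$. Each class $C$ contributes $|C|-\nu$ to $\|\omega\|^2$, so $\|\omega\|^2\le\nu(N-j)$. Since $\beta N=\beta^{-4}$, we get

$$X\ge D+\nu(\beta^{-4}-\beta^{-1}),\qquad\text{and hence}\qquad D/X\le\beta^3.$$

Define $u>0$ by $u^2=v^2-(D/X)(v^2-\omega^2)$. The first two requirements in (12) are immediate. Also,

$$(v-u)^2\le\frac{(v^2-u^2)^2}{v^2}\le\frac{D^2}{X^2}(v^2-\omega^2),$$

so $\|v-u\|^2\le D^2/X\le\nu\beta^2$. This proves (12).

Write $\lambda=\lambda_j$ and apply Lemma 5 with $t=\lambda u$. We have

$$\|v-t\|\le(1-\lambda)\|v\|+\lambda\|v-u\|\le\lambda(1-\beta)\sqrt\nu.\tag{13}$$

By (8), (13) and $u>\omega$,

$$(1-\beta)^2t_i^2-\xi_i^2\ge\lambda^2(1-\beta)^2\Big(1-\frac\nu{n_i}-\frac\nu{n_i^+}+\frac\nu{n_i}\Big)=\lambda^2(1-\beta)^2(\omega_i^+)^2.$$

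In particular $|\xi|\le(1-\beta)t$. Then (7) gives $v+z>q+|\xi|\ge|Tz|$, so the step is strictly feasible.

For $a_1\ge b_1\ge0$ and $a_2\ge b_2\ge0$, superadditivity of the geometric mean gives

$$\sqrt{(a_1+a_2)^2-(b_1+b_2)^2}\ge\sqrt{a_1^2-b_1^2}+\sqrt{a_2^2-b_2^2}.$$

We apply this to the pairs $(\sqrt{\beta^2t^2+q^2},\,q)$ and $((1-\beta)t,\,|\xi|)$, and obtain

$$\sqrt{w(z)}\ge\beta t+\lambda(1-\beta)\omega^+>\lambda\omega^+.$$

Moreover, (9), (12) and (13) give

$$e^Tw(z)<\lambda^2\nu\Big(M_j-\frac1\beta+\frac1\beta-1\Big)=\lambda^2\nu M_{j+1}.$$

Strict feasibility and the last two strict inequalities survive a small change of $z$ in $V$. By Lemma 4, we can choose this change so that the new classes are the present subclasses. Then (b) holds. □

**Theorem 2** *Let $N=n/\nu>32$, $\ell=\log(n/\epsilon)\ge1$ and*

$$\gamma_N=\frac{1+N^{-1/5}}{1-2N^{-1/5}}.$$

*Then there is a sequence of at most $\lceil\gamma_N^2\Lambda(N,\ell)\rceil$ strictly feasible full componentwise steps from $(e,e)$ to a point with $x^Ts<\epsilon$.*

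*Proof* The triple $(e,e,1)$ satisfies $(I_0)$. We apply Lemma 6 repeatedly. There are never more than $N$ classes, so case (a) ends the process within $N$ steps.

Suppose that the first $k\le N-1$ steps all use case (b). Put $a=1-2\beta$ and $N'=M_0+1$. We use

$$2\log\frac1{\lambda_j}\ge\frac{2a}{\sqrt{M_j}}-\frac1{M_j}\ge4a\Big(\sqrt{M_j+1}-\sqrt{M_j}\Big)-\log\frac{M_j}{M_{j+1}}.$$

The gap after these steps is at most $\nu M_k\prod_{j<k}\lambda_j^2$. Therefore

$$\log\frac n{x^Ts}\ge4a\big(\sqrt{N'}-\sqrt{N'-k}\big)-\log(1+\beta).\tag{14}$$

Take $k=\lceil\Lambda(N',(\ell+\beta)/a)\rceil$. If $k\ge N$, or if case (a) occurs within $k$ steps, then $k$ steps suffice. Otherwise (5), (14) and $\log(1+\beta)<\beta$ give $x^Ts<\epsilon$.

Finally, $N'\le\gamma_N^2N$ and $(\ell+\beta)/a\le\gamma_N\ell$. Monotonicity and homogeneity of $\Lambda$ give $k\le\lceil\gamma_N^2\Lambda(N,\ell)\rceil$. □

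## 6 Realization by a single transformation

The steps of Sect. 5 need not satisfy the sign condition of Lemma 1, and their rule changes from one iteration to the next. We remove both difficulties at the cost of two iterations.

Let $R_0=\{(e,e)\}$. Given $R_k$, write $i\sim_kl$ if $x_is_i=x_ls_l$ for all $(x,s)\in R_k$. Let $V_k$ be the space of vectors that are constant on the classes of $\sim_k$. Let $R_{k+1}$ consist of the results of all strictly feasible full steps from points of $R_k$ with $r\in V_k$.

Since $r=0$ is allowed, $R_k\subseteq R_{k+1}$ and $V_k\subseteq V_{k+1}$. Every sequence of $k$ strictly feasible full componentwise steps from $(e,e)$ ends in $R_k$.

The points of $R_k$ are parametrized by $(r^0,\dots,r^{k-1})$ in an open subset of $V_0\times\dots\times V_{k-1}$ that contains 0. By Cramer's rule, the iterates $(x^j,s^j)$ are rational functions of these parameters. Hence, for a dense set of parameters, the level sets of $x^js^j$ are exactly the classes of $\sim_j$ for all $j\le k$. We call such parameters *generic*.

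**Lemma 7** *If $(x,s)$ and $(x^*,s^*)$ belong to $R_k$, then $sx^*+xs^*\in V_k$.*

*Proof* We may assume $k\ge1$. Let $i\sim_kl$, and consider the ratios $f=x^k/x^{k-1}$ and $g=s^k/s^{k-1}$ of the last step. Both

$$f+g=2e+\frac{r^{k-1}}{x^{k-1}s^{k-1}}\qquad\text{and}\qquad fg=\frac{x^ks^k}{x^{k-1}s^{k-1}}$$

lie in $V_k$. Thus $(f_i-f_l)(f_i-g_l)=0$. These are rational functions, so one factor vanishes identically. Hence either $(f_i,g_i)=(f_l,g_l)$ for all parameters, or $(f_i,g_i)=(g_l,f_l)$ for all parameters.

Any step of a sequence is the last step of another sequence of length $k$: delete the later steps and insert zero steps at the beginning. So the same alternative holds for every step. Multiplying the ratios, we find that either $(x_i,s_i)=(x_l,s_l)$ throughout $R_k$, or $(x_i,s_i)=(s_l,x_l)$ throughout $R_k$. Both cases give the claim. □

**Lemma 8** *If $k\ge1$ and some point of $R_k$ has gap less than $\epsilon$, then $K(\mathcal P,\epsilon)\le k+2$.*

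*Proof* Let $(x^*,s^*)$ be such a point, and put $\chi=x^*+s^*-2e$. By Lemma 7, $\chi\in V_k$. No coordinate of $\chi$ vanishes identically as a function of the parameters, since a single step with $r=-\eta e$ and small $\eta>0$ gives $\chi=-\eta e$. After a small perturbation we may therefore assume that $\chi$ has no zero coordinate.

Let $\mu_j=(1-\theta)^j$. At the iterate $(x^j,s^j)$ the algorithm uses the vector $v^j=\sqrt{x^js^j/\mu_{j+1}}$. Consider first the parameters

$$r^0=\dots=r^{k-1}=0,\qquad r^k=(\mu_{k+2}-1)e-\frac\theta2\operatorname{sgn}\chi<0.$$

For $j\le k$ we have $(v^j)^2=e/\mu_{j+1}>(1+\theta)e$. As $\theta\to0$,

$$(x^{k+1},s^{k+1})=(e,e)+O(\theta),\qquad(v^{k+1})^2=e-\frac\theta2\operatorname{sgn}\chi+O(\theta^2).$$

The full step from $(x^{k+1},s^{k+1})$ to $(x^*,s^*)$ has right-hand side

$$r^{k+1}=s^{k+1}x^*+x^{k+1}s^*-2x^{k+1}s^{k+1}=\chi+O(\theta).$$

Fix $\theta$ so small that the following hold:

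- all iterates are strictly feasible;
- $r^{k+1}(e-v^{k+1})>0$;
- vectors $v^j$ with different $j$ have no coordinate value in common.

These conditions are open. We may therefore perturb $(r^0,\dots,r^k)$ so that they persist, the parameters are generic, and $r^j<0$ and $v^j>e$ for all $j\le k$. We keep the target $(x^*,s^*)$ and recompute $r^{k+1}$. By Lemma 7, $r^{k+1}\in V_{k+1}$.

Put $p^j=r^j/(\mu_{j+1}v^j)$ for $0\le j\le k+1$. By genericity and the third condition, the finitely many pairs $(v_i^j,p_i^j)$ form the graph of a function. They satisfy $p_i^j(1-v_i^j)>0$. Lemma 1 provides an admissible $\varphi$ that produces these directions. With this $\varphi$ and $\theta$, the algorithm stops after at most $k+2$ iterations. □

We can now state the main result.

**Theorem 3** *Let $n=2N$, $N>32$ and $\ell=\log(n/\epsilon)\ge1$. Let $K_n(\epsilon)$ be the maximum of $K(\mathcal P,\epsilon)$ over all self-dual problems with $n$ variables and $x^0=s^0=e$. Then*

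$$\Big(1-\frac1N\Big)\Lambda(N,\ell)\le K(\mathcal H_n,\epsilon)\le K_n(\epsilon)\le\gamma_N^2\Lambda(N,\ell)+3.$$

*In particular, uniformly in $\ell\ge1$,*

$$K_n(\epsilon)=\big(1+O(n^{-1/5})\big)\cdot\begin{cases}\ell\sqrt{n/8}-\ell^2/16,&\ell\le\sqrt{8n},\\ n/2,&\ell>\sqrt{8n}.\end{cases}$$

*For a problem that is not self-dual, $K(\mathcal P,\epsilon)\le\gamma_n^2\Lambda(n,\ell)+3$.*

*Proof* Homogeneity and monotonicity give $\Lambda(N-1,\ell)\ge(1-1/N)\Lambda(N,\ell)$, so the lower bound follows from Theorem 1. The upper bounds follow from Theorem 2 and Lemma 8. The asymptotic formula uses $\gamma_N^2=1+O(N^{-1/5})$ and $\Lambda(N,\ell)\ge\sqrt N/2-1/16$. □

This yields the following comparison with [5, Corollary 1].

**Corollary 1** *Let $n\to\infty$ through even values, with $1\le\log(n/\epsilon)=o(\sqrt n)$. No choice of $\varphi$ and $\theta$ reduces the bound $\lceil12\sqrt n\log((n+4)/\epsilon)\rceil$ by a factor greater than $24\sqrt2+o(1)$. On every self-dual problem, some problem-dependent choice achieves a factor of at least $24\sqrt2-o(1)$.*

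The equal coordinates in $\mathcal H_n$ cannot be avoided in a problem that is hard for every $\varphi$. If $|Te|$ takes $n/\nu$ distinct values at the starting point, then one small step produces the largest possible number of classes. The first paragraph of the proof of Lemma 6 and Lemma 8 then give $K(\mathcal P,\epsilon)\le4$ for every $\epsilon$.

## 7 Conclusion

We determined, up to a relative error $O(n^{-1/5})$, the worst-case number of iterations of the Darvay–Takács algorithm on self-dual problems when its transformation is chosen optimally for each problem. The problem $\mathcal H_n$ is asymptotically the worst for all $\log(n/\epsilon)\ge1$ at once. By Theorem 1, the leading term cannot be reduced by kernel functions, adaptive barrier updates, line searches, or changing the transformation between iterations.

The result has three limits. First, the function $\varphi$ of Lemma 8 is built from an approximate solution, and we do not show that one function attains the bound on all problems. Second, for general problems with $\ell=o(\sqrt n)$, we place the constant of $\ell\sqrt n$ only between $1/\sqrt8$ and $1/2$. Third, directions that use more than the products $x_is_i$, such as those based on the weights of Lee and Sidford [14], are not covered.

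## References

1. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**(1), 140–178 (2018)
2. Bai, Y.Q., El Ghami, M., Roos, C.: A comparative study of kernel functions for primal–dual interior-point algorithms in linear optimization. SIAM J. Optim. **15**(1), 101–128 (2004)
3. Darvay, Zs.: New interior point algorithms in linear programming. Adv. Model. Optim. **5**(1), 51–92 (2003)
4. Darvay, Zs., Papp, I.M., Takács, P.R.: Complexity analysis of a full-Newton step interior-point method for linear optimization. Period. Math. Hung. **73**(1), 27–42 (2016)
5. Darvay, Zs., Takács, P.R.: New method for determining search directions for interior-point algorithms in linear optimization. Optim. Lett. **12**, 1099–1116 (2018)
6. Deza, A., Terlaky, T., Zinchenko, Y.: Central path curvature and iteration-complexity for redundant Klee–Minty cubes. In: Advances in Applied Mathematics and Global Optimization, pp. 223–256. Springer (2009)
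7. Drori, Y.: The exact information-based complexity of smooth convex minimization. J. Complex. **39**, 1–16 (2017)
8. Grohe, M., Kersting, K., Mladenov, M., Selman, E.: Dimension reduction via colour refinement. In: Algorithms – ESA 2014, pp. 505–516. Springer (2014)
9. Jiang, S., Kyng, R., Zöcklein, G.: Solving linear programs in truly matrix multiplication time. arXiv:2612.24403
10. Karmarkar, N.: A new polynomial-time algorithm for linear programming. Combinatorica **4**(4), 373–395 (1984)
11. Kheirfam, B., Nasrollahi, A.: A full-Newton step interior-point method based on a class of specific algebra transformation. Fundam. Inform. (2018). doi:10.3233/FI-2018-1747
12. Lancaster, H.O.: The Helmert matrices. Am. Math. Mon. **72**(1), 4–12 (1965)
13. Lee, J., Yun, S.: Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations. arXiv:2612.43763
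14. Lee, Y.T., Sidford, A.: Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1910.08033
15. Nesterov, Y.: Lectures on Convex Optimization. Springer (2018)
16. Peng, J., Roos, C., Terlaky, T.: Self-Regularity: A New Paradigm for Primal–Dual Interior-Point Algorithms. Princeton University Press (2002)
17. Roos, C., Terlaky, T., Vial, J.-Ph.: Theory and Algorithms for Linear Optimization. Wiley (1997)
18. Todd, M.J., Ye, Y.: A lower bound on the number of iterations of long-step primal–dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252 (1996)
19. Ye, Y., Todd, M.J., Mizuno, S.: An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. Math. Oper. Res. **19**, 53–67 (1994)
20. Zong, M., Lee, Y.T., Yue, M.-C.: Short-step methods are not strongly polynomial-time. arXiv:2201.02768
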